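# Moment-dependent phase transitions in Gaussian approximations for all symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth rate of the dimension $d$ up to which Gaussian critical values are valid for every test based on a symmetric norm of a sample mean. A norm is symmetric if it is invariant under permutations and sign changes of the coordinates. Suppose that the $n$ observations are i.i.d. and centered, and that their coordinates have variances bounded away from zero and uniformly bounded moments of order $m>2$. The critical rate is then $d=n^{\min(m/2-1,\,1)}$, up to an arbitrarily small power of $n$. Correlations are unrestricted. Below this rate the Gaussian multiplier bootstrap is valid as well.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with mean zero and covariance matrix $\Sigma$. Write $S_n=n^{-1/2}\sum_{i=1}^nX_i$ and let $Z\sim\mathsf N_d(0,\Sigma)$. Tests with acceptance regions in a class $\mathcal A$ can be calibrated with Gaussian critical values if
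$$\rho_n(\mathcal A)=\sup_{K\in\mathcal A}\big|P(S_n\in K)-P(Z\in K)\big|$$
tends to zero. How fast $d$ may grow depends on $\mathcal A$ and on the number $m$ of bounded coordinatewise moments.

For the maximum, the subject of a large literature since Chernozhukov et al. (2013), the critical rate is $d=n^{m/2-1}$. Building on Zhang and Wu (2017), Kock and Preinerstorfer (2024) showed that the worst-case size of the max-test jumps from its nominal level to one at this rate. See Chernozhukov et al. (2026) for sharp bounds over rectangles, and Su and Zhao (2026) for self-normalized sums.

The maximum is only one way of aggregating coordinates, and it is suited to sparse alternatives. Others are the $p$-norms, the sum of the $k$ largest absolute values, ordered weighted $\ell_1$-norms and Orlicz norms. Maxima of rescaled norms are used to combine tests, as in Kock and Preinerstorfer (2023). All these norms are symmetric, so their balls belong to
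$$\mathcal S=\{K\subseteq\mathbb R^d:\ K\text{ is closed, convex, and invariant under permutations and sign changes}\}.$$

The available route to $\mathcal S$ goes through all convex sets. There, Bentkus (2003) reaches $d=o(n^{2/7})$ with three moments, and Fang and Koike (2024) reach the exponent $2/5$ with four. Ling (2026) and Zhilova (2026) recently removed the factor $d^{1/4}$ from Bentkus' bound. With four moments, however, this route cannot pass $d=\sqrt n$, where the approximation already fails for half-spaces (Choudhury and Das, 2026). More is known for particular norms. For centered Euclidean balls the critical rate is $d=n$ under four moments (Fang and Koike, 2024; see also Xu et al., 2014), and Giessing and Fan (2020) study $p$-norms.

We show that the critical rate for the whole class $\mathcal S$ is
$$d=n^{\zeta},\qquad \zeta=\min(m/2-1,\ 1).$$
If the coordinates have variances bounded away from zero and bounded $m$th moments, then $\rho_n(\mathcal S)\to0$ whenever $d/n^{\zeta-\varepsilon}\to0$ for some $\varepsilon>0$. The matrix $\Sigma$ may be singular or have strong factors. Beyond the critical rate the approximation fails even for $\Sigma=I_d$. Here and below, critical rates refer to the worst case over the moment class and are understood up to factors $n^{\pm\varepsilon}$. Three consequences are worth recording.

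1. *With at most four moments, no symmetric norm breaks down before the maximum.* For $m\le4$, the threshold of Kock and Preinerstorfer (2024) is the threshold of the entire class.
2. *Four moments allow almost linear dimension, and further moments do not help.* For $m\ge4$, the critical rate is $d=n$, both for $\mathcal S$ and for each $p$-norm with fixed $p\in[1,\infty)$.
3. *Symmetry is what permits this range.* With four moments, dropping either sign invariance or permutation invariance lowers the critical exponent (Remark 2.1).

The main obstacle is anti-concentration. Symmetric norms can have exponentially many facets, so Nazarov's inequality for polytopes is too weak. We instead construct a deterministic "floor" for the sums of the $k$ largest absolute coordinates of $Z$. These sums typically exceed the floor by nearly their own scale of fluctuation, yet they all lie essentially below it with probability at least $\exp(-O(\log^4n))$. Log-concavity turns this into anti-concentration for every set in $\mathcal S$. The construction uses the Gaussian correlation inequality of Royen (2014). The use of Ehrhard's inequality for lower tails follows Paouris and Valettas (2018), and the comparison of a function with its own derivatives is in the spirit of Kane (2014). The other half of the proof is a Lindeberg replacement with a random, local normalization.

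Dependence on $n$ is mostly suppressed in the notation. Proofs are in the Appendix.

## 2 The phase transition for symmetric norms

For $m\in(2,\infty)$ and $0<c\le C^{2/m}<\infty$, let $\mathsf P(m,c,C)$ be the class of distributions of i.i.d. mean zero vectors $X_i\in\mathbb R^d$ such that
$$\min_jEX_{1j}^2\ge c,\qquad \max_jE|X_{1j}|^m\le C .$$
Our main result is the following.

**Theorem 2.1.** *Let $m\in(2,\infty)$ and $\zeta=\min(m/2-1,1)$. If*
$$d/n^{\zeta-\varepsilon}\to0\quad\text{for some }\varepsilon>0,\tag{1}$$
*then*
$$\lim_{n\to\infty}\ \sup_{P\in\mathsf P(m,c,C)}\ \sup_{K\in\mathcal S}\big|P(S_n\in K)-P(Z\in K)\big|=0 .$$

Given a norm, let $c_d(\alpha)$ denote the $(1-\alpha)$-quantile of $\|Z\|$. The next theorem shows that $\zeta$ cannot be increased. Part (i) is Theorem 2.1 and Remark 3.1 of Kock and Preinerstorfer (2024). Part (ii) is elementary; for $p=2$ the barrier $d=n$ is known from Fang and Koike (2024).

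**Theorem 2.2.** *Let $\alpha\in(0,1)$ and $m\in(2,\infty)$.*

*(i) There is a distribution on $\mathbb R$ with mean zero, variance one and finite $m$th absolute moment such that the following holds. If the $X_{ij}$ are i.i.d. with this distribution and $\limsup d/n^{m/2-1+\varepsilon}>0$ for some $\varepsilon>0$, then $\limsup P(\|S_n\|_\infty>c_d(\alpha))=1$.*

*(ii) Let $X_i=R_iG_i$, where $G_i\sim\mathsf N_d(0,I_d)$ and $R_i>0$ is independent of $G_i$, with $R_i^2$ uniform on $\{1/2,3/2\}$. If $d/n\to\infty$, then $P(\|S_n\|_p>c_d(\alpha))\to1/2$ for every fixed $p\in[1,\infty)$.*

Both examples have $\Sigma=I_d$ and belong to $\mathsf P(m,c,C)$ for $c\le1$ and $C$ large enough. The two theorems therefore place the phase transition at $d=n^\zeta$. Single large entries cause it when $m\le4$. Fluctuations of the empirical variance cause it when $m\ge4$.

**Remark 2.1.** Both invariances are needed. The half-spaces $\{x:\sum_jx_j\le t\}$ are permutation invariant, and with four moments the approximation can fail for them at $d\asymp\sqrt n$; see the proof of Theorem 2.1 in Choudhury and Das (2026). For convex sets that are only sign invariant, the error can tend to one when $d\le n$ is a power of two and $d/n^{2/3}\to\infty$. This happens even with $X_{ij}=\pm1$ and $\Sigma=I_d$; see Section 4.6.

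## 3 Consequences for high-dimensional hypothesis testing

Suppose that the mean $\mu$ of the $X_i$ is unknown and that $H_0:\mu=0$ is rejected for large values of $\|S_n\|$, where the norm is symmetric and may depend on $n$. Since $\|Z\|$ has a continuous distribution, Theorem 2.1 shows that under (1) the critical value $c_d(\alpha)$ gives asymptotic size $\alpha$ over $\mathsf P(m,c,C)$. The class $\mathcal S$ is closed under intersections. Hence the Gaussian calibration also remains valid for a test that rejects as soon as one of arbitrarily many such tests does.

The value $c_d(\alpha)$ depends on $\Sigma$, which is usually unknown. Let $\xi_1,\dots,\xi_n$ be i.i.d. standard normal and independent of the data, and put
$$S_n^*=n^{-1/2}\sum_{i=1}^n\xi_i(X_i-\bar X_n).$$
Write $P^*$ for probability given the data, and $c^*(\alpha)$ for the $(1-\alpha)$-quantile of $\|S_n^*\|$ under $P^*$.

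**Theorem 3.1.** *Let $m\in(2,\infty)$ and assume (1). Then*
$$\sup_{P\in\mathsf P(m,c,C)}\ \sup_{K\in\mathcal S}E\big|P^*(S_n^*\in K)-P(Z\in K)\big|\to0 .$$
*Consequently, for each $\alpha\in(0,1)$, $P(\|S_n\|>c^*(\alpha))\to\alpha$ uniformly over $\mathsf P(m,c,C)$ and over all nonrandom symmetric norms.*

Thus $\{\mu:\sqrt n\|\bar X_n-\mu\|\le c^*(\alpha)\}$ is an asymptotically exact confidence set for any choice of symmetric norm.

**Remark 3.1.** The theorems identify the critical exponent. They do not describe the boundary $d=n^{\zeta+o(1)}$ or give an optimal rate of convergence. An individual norm may tolerate a larger dimension than the class does, as the maximum does for $m>4$.

## 4 Appendix

### 4.1 Notation, tools, and two propositions

We work along an arbitrary sequence of distributions, with $n$ large, $d\le n$ and $c\le\Sigma_{jj}\le1$. Put $\ell=\log n$. Implicit constants depend only on fixed parameters such as $m,c,\varepsilon$. An event has *overwhelming probability* if it fails with probability $O(n^{-N})$ for every $N$. An example is $\{\|Z\|_\infty\le\ell/2\}$.

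Write $Z=\Gamma G$, where $G$ is standard Gaussian and $\Gamma$ has full column rank and rows $a_j'$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. Inequalities between vectors are coordinatewise. We use the following known facts.

* **(F1)** $P(G\in K\cap L)\ge P(G\in K)P(G\in L)$ for closed convex sets with $K=-K$ and $L=-L$ (Royen, 2014).
* **(F2)** If $f$ is convex, the $\Phi(y)$-quantile of $f(G)$ is a convex function of $y$ (Ehrhard, 1983).
* **(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
* **(F4)** Conditioned on a convex set, $G$ satisfies the Poincaré inequality with constant one. A 1-Lipschitz function then exceeds its mean by $y>0$ with probability at most $e^{-y^2/2}$ (see Bakry et al., 2014).
* **(F5)** $P(|p(G)|\le y\|p(G)\|_{L^2})\lesssim\sqrt y$ for nonzero polynomials $p$ of degree at most two (Carbery and Wright, 2001).
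* **(F6)** If $K\ni0$ is a smooth convex body with outer unit normal $\nu$, then $\int_{\partial K}\phi(x)/(1+\langle x,\nu(x)\rangle)\le1$, where $\phi$ is the density of $G$ (Nazarov, 2003). This follows by integrating $\phi$ along the outer normal rays.
* **(F7)** If $P(U\in B)\le P(\operatorname{dist}(V,B)\le\rho)+\gamma$ for all closed $B$, then $U$ and $V$ can be coupled so that $P(|U-V|>\rho)\le\gamma$ (Strassen, 1965).

Let $x_{(1)}\ge\dots\ge x_{(d)}$ be the ordered absolute values of the coordinates of $x$. Define $T_k(x)=\sum_{j\le k}x_{(j)}$ and $T=(T_1,\dots,T_d)$. For $t\ge0$ let $g_t(x)=\sum_j(|x_j|-t)_+$. These functions are convex in $x$, and
$$T_k(x)=\min_{t\ge0}\{kt+g_t(x)\},\quad\text{the minimum being attained at }t=x_{(k)}.\tag2$$
Fluctuations will be measured by the local scales
$$H_t(x)=\Big(\sum_{j,j':\ |x_j|\ge t,\ |x_{j'}|\ge t}\Sigma_{jj'}^2\Big)^{1/2},\qquad \pi_{k,\eta}(x)=\min\{k,\ 1+H_{x_{(k)}-\eta}(x)\}.$$
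The quantity $\pi_{k,\eta}$ is nondecreasing in $k$ and $\eta\ge0$. It satisfies $\pi_{k,\eta}\ge1$ and $\pi_{k,\eta}\gtrsim\sqrt k$.

We also need a smooth version of $H_t$. For $\lambda\ge1$ put
$$w_t(u)=\log(1+e^{\lambda(u-t)})+\log(1+e^{\lambda(-u-t)})+n^{-5},\qquad s_t(x)=\Big\|\sum_jw_t(x_j)a_ja_j'\Big\|_F .$$
Writing $w_j=w_t(x_j)$, we have $s_t^2=\sum_{j,j'}w_jw_{j'}\Sigma_{jj'}^2$. Thus $s_t$ increases in each weight, and it is even and convex in $x$. Moreover,
$$|w_t^{(i)}|\le\lambda^iw_t\ \ (i\le3),\qquad \sum_jw_j\le\sqrt d\,s_t/c,\qquad H_{t-3/\lambda}\lesssim s_t .\tag3$$
If $\|x\|_\infty\le\ell$, $t\ge-1$ and $y\ge0$, then
$$s_t(x)\lesssim\lambda\ell H_{t-y}(x)+n^{-4}+ne^{-\lambda y}.\tag4$$

Call a random vector $W$, defined on the same space as $Z$, *close to $Z$* if there is a fixed $\kappa\in(0,1)$ such that, with $\delta=n^{-\kappa}$ and with probability tending to one,
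$$|T_k(W)-T_k(Z)|\le\delta\,\pi_{k,\delta}(Z)\quad\text{for all }k.\tag5$$

**Proposition 4.1.** *If $W$ is close to $Z$, then $\sup_{K\in\mathcal S}P(\{W\in K\}\triangle\{Z\in K\})\to0$.*

**Proposition 4.2.** *Let $2<m\le4$ and $d\le n^{\zeta-\varepsilon}$. Suppose that $E|X_{1j}|^m\lesssim1$ and $|X_{1j}|\le2n^{1/2-\varepsilon/10}$ for all $j$. Then $S_n$ and $Z$ can be coupled so that $S_n$ is close to $Z$.*

### 4.2 Two lemmas on the local scale

Fix $t\in[0,\ell]$ and $\lambda\in[\ell,n]$, and write $s=s_t$. The first lemma shows that coordinates just below a fixed level rarely dominate the scale.

**Lemma 4.3.** *With probability $1-O(\ell^2/\lambda)$, one has $s(Z)\lesssim\lambda\ell H_t(Z)+n^{-4}$.*

*Proof.* As a function of the weights, $s$ is convex and homogeneous of degree one. With $M=\sum_jw_ja_ja_j'$, its partial derivatives are $c_j=a_j'Ma_j/s\ge0$, and $s=\sum_jc_jw_j$. Let $u(G)=\log s(\Gamma G)$. By (3),
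$$|\nabla u|\le\lambda,\qquad0\le\langle G,\nabla u\rangle\le\lambda\|Z\|_\infty .$$
The sublevel sets of $u$ are convex. On $\{\|Z\|_\infty\le\ell\}$, $u$ ranges over an interval of length $O(\ell)$. The coarea formula and (F6) give
$$E\Big[\frac{|\nabla u|^2}{|\nabla u|+\langle G,\nabla u\rangle};\ \|Z\|_\infty\le\ell\Big]\lesssim\ell .$$
Hence $E|\nabla u|^2\lesssim\lambda\ell^2$. With $\Delta$ the Laplacian in $G$, Gaussian integration by parts yields
$$E[\Delta s/s]=E\langle G,\nabla u\rangle+E|\nabla u|^2\lesssim\lambda\ell^2 .$$
Put $w_j^-=(w_j-n^{-5})1\{|Z_j|<t\}$. Then $w_t''(Z_j)\ge\lambda^2w_j^-/4$, and convexity in the weights gives
$$\Delta s\ge\sum_jc_jw_t''(Z_j)|a_j|^2\ge\frac{c\lambda^2}4\sum_jc_jw_j^- .$$
By Markov's inequality, $\sum_jc_jw_j^-\le s/2$ with probability $1-O(\ell^2/\lambda)$. If this holds and $\|Z\|_\infty\le\ell$, then
$$s/2\le\sum_jc_j(w_j-w_j^-)\le\Big\|\sum_j(w_j-w_j^-)a_ja_j'\Big\|_F\lesssim\lambda\ell H_t(Z)+n^{-4}.\qquad\square$$

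**Lemma 4.4.** *Let $f(x)=\sum_j\psi(x_j)$, where $\psi''=w_t$ and $\psi(0)=\psi'(0)=0$. Then*
$$\sup_{y\in\mathbb R}P\big(|f(Z)-y|\le\lambda^{-7}s(Z)\big)\lesssim\lambda^{-1/2}.$$

*Proof.* Let $r=\lambda^{-3}$ and write $G=\sqrt{1-r^2}\,G'+rG''$ with independent copies $G',G''$. Condition on $x=\sqrt{1-r^2}\,\Gamma G'$, and put $F(G'')=f(x+r\Gamma G'')$. Let $F_2$ be the $L^2$-projection of $F$ on the polynomials of degree at most two.

Jensen's inequality for $w_t$ gives $\|E\nabla^2F\|_F\ge r^2s(x)$. Therefore $\|F_2-y\|_{L^2}\ge\lambda^{-6}s(x)/\sqrt2$. By the Hermite expansion, (3) and $|\Sigma_{jj'}|\le1$,
$$\|F-F_2\|_{L^2}^2\le E\|\nabla^3F\|_F^2=r^6\sum_{j,j'}\Sigma_{jj'}^3E[w_t'(Z_j)w_t'(Z_{j'})]\lesssim\lambda^{-16}s(x)^2 .$$
Also $s(Z)\le e\,s(x)$ if $\|\Gamma G''\|_\infty\le\ell$. Now apply (F5) to $F_2-y$ and Chebyshev's inequality to $F-F_2$, both at a constant multiple of $\lambda^{-7}s(x)$. $\square$

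### 4.3 Proof of Proposition 4.1

We first construct the floor.

**Lemma 4.5.** *There is a nonrandom $Q\in\mathbb R^d$ such that $D=T(Z)-Q$ has the following properties.*

*(a) $P(D_k\le2n^{-3}\text{ for all }k)\ge\exp(-O(\ell^4))$.*

*(b) With overwhelming probability, $0\le D_k\le n\ell$ for all $k$.*

*(c) If $\eta=n^{-\kappa}$ with $\kappa\in(0,1)$ fixed, then $\max_kP(D_k<\eta^9\pi_{k,\eta}(Z))\le\eta^{1/4}$ for large $n$.*

*Proof.* **Step 1: a correlation inequality.** Let $\mathcal M$ be the cone of functions $f(x)=\sum_j\psi(|x_j|)$ with $\psi$ continuous, nondecreasing and $\psi(0)=0$. For $f\in\mathcal M$, the function $e^{-f}$ is a mixture of indicators of centered rectangles. So (F1) gives
$$Ee^{-f_1(Z)-f_2(Z)}\ge Ee^{-f_1(Z)}Ee^{-f_2(Z)},\qquad f_1,f_2\in\mathcal M.\tag6$$
For $\theta>0$ put $\Lambda_\theta(f)=-\theta^{-1}\log Ee^{-\theta f(Z)}$. For $U\in\mathcal M$, let $\mu_U$ be the law of $Z$ reweighted by $e^{-U}$ and normalized. By (6),
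$$E_{\mu_U}e^{\theta f}\le e^{\theta\Lambda_\theta(f)}\quad\text{whenever } f\in\mathcal M\text{ and }U-\theta f\in\mathcal M.\tag7$$
By Markov's inequality,
$$f(Z)\ge\Lambda_\theta(f)-\ell^2/\theta\quad\text{with probability at least }1-e^{-\ell^2}.\tag8$$

**Step 2: the floor.** Let $\mathcal T=n^{-5}\mathbb Z\cap[0,\ell]$. For $t\in\mathcal T$, let $h_t(y)$ be the $\Phi(y)$-quantile of $g_t(Z)$, and set
$$r_t=h_t(-\ell)-h_t(-2\ell)+n^{-3},\qquad q_t=h_t(-2\ell)+r_t/2,\qquad Q_k=\min_{t\in\mathcal T}(kt+q_t)-2n^{-3}.$$
Let $\theta_t$ be the power of two in $[8\ell^2/r_t,16\ell^2/r_t)$. Since $n^{-3}\le r_t\le3n$, the set $\Theta$ of these values has $O(\ell)$ elements.

By (F2), $h_t(y)\ge h_t(-2\ell)-r_t|y|/\ell$ for all $y$. Also $P(g_t(Z)\le h_t(-2\ell))\ge e^{-3\ell^2}$. Hence, for $a\ge1$,
$$e^{-3\ell^2}\le E\exp\big(-a\theta_t[g_t(Z)-h_t(-2\ell)]\big)\le\exp(O(a^2\ell^2)).\tag9$$
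In particular, $\Lambda_{\theta_t}(g_t)+\ell^2/\theta_t\le q_t$.

**Step 3: proof of (a).** For $\theta\in\Theta$, let $t(\theta)$ be the smallest $t$ with $\theta_t=\theta$, and put $U=\sum_{\theta\in\Theta}\theta g_{t(\theta)}$. Then $U-\theta_tg_t\in\mathcal M$ for every $t\in\mathcal T$, so (7) gives $\mu_U(g_t>q_t)\le e^{-\ell^2}$. The set $B=\{g_t\le q_t\text{ for all }t\in\mathcal T\}$ therefore has $\mu_U(B)\ge1/2$. By the Cauchy–Schwarz inequality,
$$P(Z\in B)\ge\frac{(Ee^{-U(Z)})^2}{4Ee^{-2U(Z)}}\ge\exp(-O(\ell^4)).$$
For the last step, subtract $\sum_\theta\theta h_{t(\theta)}(-2\ell)$ from $U$. Then bound the numerator by (6) and (9), and the denominator by Hölder's inequality and (9) with $a=2|\Theta|$. On $B$, (2) gives $D_k\le2n^{-3}$ for all $k$.

**Step 4: proof of (b), and control of sub-statistics.** Let $\mathcal E$ be the set of $z$ such that:

* $\|z\|_\infty\le\ell/2$;
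* $g_t(z)\ge h_t(-\ell)$ for all $t\in\mathcal T$;
* the inequality in (8) holds at $z$ for all $\theta\in\Theta$ and all $f$ of the form $g_{t'}$ or $g_t-g_{t'}$, with $t\le t'$ in $\mathcal T$.

Then $Z\in\mathcal E$ with overwhelming probability. Fix $k$ and $z\in\mathcal E$. Let $t=t(z)$ be the largest point of $\mathcal T$ not exceeding $z_{(k)}$, and write $D_k(z)=T_k(z)-Q_k$. By (2), $kt+g_t(z)\le T_k(z)+n^{-4}$. Hence
$$D_k(z)\ge g_t(z)-q_t+n^{-3}\ge r_t/2.\tag{10}$$
Since $Q_k\ge-2n^{-3}$, this proves (b).

Let $\mu_t=\mu_{\theta_tg_t}$. Jensen's inequality for $e^{-\theta_tg_t}$ under $\mu_t$, together with (9), gives $E_{\mu_t}g_t\ge q_t-O(r_t)$. By (10), $g_t(z)-E_{\mu_t}g_t\lesssim D_k(z)$.

Now suppose that $f$ and $g_t-f$ belong to $\mathcal M$ and both satisfy the inequality in (8) at $z$ with $\theta=\theta_t$. By (7) and Jensen's inequality,
$$E_{\mu_t}f\le\Lambda_{\theta_t}(f)\le f(z)+r_t,\qquad E_{\mu_t}(g_t-f)\le(g_t-f)(z)+r_t .$$
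Combining these bounds gives
$$f(z)-O(D_k(z))\le E_{\mu_t}f\le\Lambda_{\theta_t}(f)\le f(z)+2D_k(z).\tag{11}$$

**Step 5: near the floor, $z_{(k)}$ is almost deterministic.** Let $\mathcal E_k=\{z\in\mathcal E:D_k(z)\le\eta k\}$. Take $z,z'\in\mathcal E_k$ with $t=t(z)<t'=t(z')$, and consider the convex function $J(y)=ky+E_{\mu_t}g_y$.

By (11) and (2), $J\ge Q_k-O(\eta k)$ at the points of $\mathcal T\cap[t,t']$. Since $J$ is $d$-Lipschitz, the same holds on $[t,t']$. By (11), $J(t)\le Q_k+O(\eta k)$. The same bound holds for $J(t')$, because
$$E_{\mu_t}g_{t'}\le\Lambda_{\theta_t}(g_{t'})\le g_{t'}(z')+r_t .$$
With $b=t'-t$, convexity now gives $|J'|\lesssim\eta k/b$ on the middle third $[y_1,y_2]$ of $[t,t']$.

On the other hand, $J'=k-N$, where $N(y)=\sum_j\mu_t(|x_j|>y)$. By (F3), the marginals of $\mu_t$ have even log-concave densities, so $N$ is convex on $[0,\infty)$. By (7) and Jensen's inequality, $N(\ell)\le E_{\mu_t}g_{\ell-1}\le Eg_{\ell-1}(Z)\le1/4$. Unless $b\lesssim\eta$, we have $N(y_1)\ge k/2$, and then
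$$\frac{\eta k}b\gtrsim N(y_1)-N(y_2)\ge\frac b{3\ell}\big(N(y_1)-N(\ell)\big)\gtrsim\frac{bk}\ell .$$
In either case $b\lesssim\sqrt{\eta\ell}$. So there is a nonrandom $t_k\in[0,\ell/2]$ such that every $z\in\mathcal E_k$ satisfies
$$t(z)\le t_k+\eta^{1/3},\qquad z_{(k)}-\eta\ge t_k-\eta^{1/3}.$$

**Step 6: proof of (c).** On $\mathcal E\setminus\mathcal E_k$ we have $D_k>\eta\pi_{k,\eta}$, so only $\mathcal E_k$ matters. Put $\tau=t_k+2\eta^{1/3}$.

Apply Lemma 4.3 and (3) at level $\tau$ with $\lambda=\eta^{-1/3}$. Since $H_{Z_{(k)}-\eta}(Z)\ge c$, we obtain
$$\pi_{k,\eta}(Z)\lesssim\eta^{-1/3}\ell H_\tau(Z)\tag{12}$$
on $\{Z\in\mathcal E_k\}$, outside an event of probability $O(\ell^2\eta^{1/3})$.

Next let $f$ and $\psi$ be as in Lemma 4.4, at level $\tau$ and with $\lambda=1/\eta$. Choose $A_0\asymp\ell^2/\eta$ with $A_0\ge\psi'(\ell)$. Define $\hat f\in\mathcal M$ by
$$\hat\psi'=A_0^{-1}\psi'\,1_{[t_k+\eta^{1/3},\,\ell]}.$$
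For $z\in\mathcal E_k$ we have $g_{t(z)}-\hat f\in\mathcal M$. We also have $|f(z)-A_0\hat f(z)|\le n^{-3}$, because $w_\tau\le2n^{-5}$ on $[0,t_k+\eta^{1/3}]$.

With overwhelming probability, the inequality in (8) holds for $\hat f$ and all $g_t-\hat f$, $t\in\mathcal T$, and for all $\theta\in\Theta$. If it does and $Z\in\mathcal E_k$, then (10) and (11) give
$$\min_{\theta\in\Theta}|f(Z)-A_0\Lambda_\theta(\hat f)|\lesssim A_0D_k .$$
By Lemma 4.4 and (3), the left side is $\gtrsim\eta^7H_\tau(Z)$ outside an event of probability $O(\ell\eta^{1/2})$. Together with (12), this gives $D_k\gtrsim\eta^{25/3}\ell^{-3}\pi_{k,\eta}(Z)$, which proves (c). $\square$

We now prove the proposition. Let $\delta$ be as in (5). Put $\eta=\delta^{1/18}$, $\pi=(\pi_{k,\eta}(Z))_{k\le d}$ and $\delta_1=4\ell^2\delta^{1/2}$. Fix $p_0>0$. A *down-set* is a set that contains, with each of its points, all coordinatewise smaller points.

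**Claim.** *Let $\mathcal C\subseteq\mathbb R^d$ be a closed convex down-set, and let $(V,V')$ be $(W,Z)$ or $(Z,W)$. Suppose that $P(T(V)-Q\in\mathcal C)\ge p_0$. Then $(4n)^{-1}(1,\dots,1)\in\mathcal C$ for large $n$ and, uniformly in $\mathcal C$,*
$$P\big(T(V)-Q\in\mathcal C,\ T(V')-Q\notin(1+4\delta_1)\mathcal C\big)\to0 .$$

To see this, let $\mathcal A_0$ be the event on which $T(V)-Q\in\mathcal C$ and on which (5) and the bounds of Lemma 4.5(b) hold. Given $\mathcal A_i\subseteq\mathcal A_0$ of probability at least $p_0/2$, put $\bar D^i=E[D\mid\mathcal A_i]$. Let $\sigma_k\ge1$ be the largest power of two such that $P(\mathcal A_i\cap\{\pi_k\ge\sigma_k\})\ge\ell^{-2}$. By Lemma 4.5(c),
$$\bar D_k^i\ge\delta^{1/2}\sigma_k/(2\ell^2)\ge1/n .$$
Set $\mathcal A_{i+1}=\mathcal A_i\cap\{\pi_k<2\sigma_k\text{ for all }k\}$. Since $\pi_k$ is nondecreasing in $k$, this condition needs checking only at the largest $k$ for each of the $O(\ell)$ values of $\sigma_k$. Thus $P(\mathcal A_i\setminus\mathcal A_{i+1})\lesssim1/\ell$.

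On $\mathcal A_{i+1}$ we have $\delta\pi\le\delta_1\bar D^i$. By (5), it follows there that $D-\delta_1\bar D^i\in\mathcal C$. Averaging gives $\bar D^{i+1}-\delta_1\bar D^i\in\mathcal C$. Choose a fixed integer $I$ with $\delta_1^I\le n^{-3}$ for large $n$. Then
$$\sum_{i=0}^{I-1}\delta_1^{I-1-i}\big(\bar D^{i+1}-\delta_1\bar D^i\big)=\bar D^I-\delta_1^I\bar D^0\ge\bar D^I/2 .$$
The coefficients sum to at most two, so $\bar D^I/4\in\mathcal C$. This gives the first assertion. On $\mathcal A_{I+1}$,
$$T(V')-Q\le T(V)-Q+\delta_1\bar D^I\in(1+4\delta_1)\mathcal C,$$
which gives the second.

For nonempty $K\in\mathcal S$, let $\mathcal C=\{y:y+Q\le T(x)\text{ for some }x\in K\}$. This is a closed down-set, as $K$ is compact or equal to $\mathbb R^d$. It is convex because $T$ is linear on nonnegative decreasing vectors. Moreover, $T(x')\le T(x)$ implies that $x'$ is a convex combination of signed permutations of $x$ (Marshall et al., 2011, Chapter 2). Hence $x\in K$ if and only if $T(x)-Q\in\mathcal C$.

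The set $\{(G,r):r>0,\ T(\Gamma G)-Q\in r\mathcal C\}$ is convex. By (F3), $F(r)=P(D\in r\mathcal C)$ is therefore log-concave. Suppose that $P(W\in K)\ge p_0$ or $P(Z\in K)\ge p_0$. The Claim and Lemma 4.5(a) then show that $0\in\mathcal C$ and $F(1/2)\ge\exp(-O(\ell^4))$. Thus the sets $r\mathcal C$ increase with $r$, and $\log F$ has slope $O(\ell^4)$ on $[3/4,\infty)$. Consequently,
$$F(1+4\delta_1)-F\big((1+4\delta_1)^{-1}\big)\lesssim\delta_1\ell^4\to0.\tag{13}$$

If $P(W\in K)\ge p_0$, the Claim with $V=W$ and (13) give $P(W\in K,Z\notin K)\to0$. If $P(Z\in K)\ge p_0$, apply the Claim with $V=Z$, the set $(1+4\delta_1)^{-1}\mathcal C$ and the constant $p_0/2$. With (13), this gives $P(Z\in K,W\notin K)\to0$. So the probability of the symmetric difference is at most $2p_0+o(1)$, uniformly in $K$. Since $p_0$ is arbitrary, the proof is complete. $\square$

### 4.4 Proof of Proposition 4.2

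Put $\delta=n^{-\kappa}$, $\lambda=\delta^{-2}$ and $\omega=\delta^{-8}$, where $\kappa$ is a sufficiently small absolute multiple of $\varepsilon$. The letter $A$ denotes a quantity of the form $O(\delta^{-N})$ with $N$ an absolute constant; it may change from line to line. Put $\vartheta=(d/n^\zeta)^{1/2}\le n^{-\varepsilon/2}$, so that $A\vartheta\to0$. By Bernstein's inequality, $\|S_n\|_\infty\le\ell/2$ with overwhelming probability.

**Step 1: removing high frequencies.** Let $\chi$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Extend $g_t$ to all real $t$ by $g_t(x)=\sum_j[(x_j-t)_++(-x_j-t)_+]$. Let $\tilde g_t$ be its convolution in $t$ with $\omega\chi(\omega\,\cdot)$. Then
$$g_t(x)-\tilde g_t(x)=\sum_j[\varrho(x_j-t)+\varrho(-x_j-t)],$$
where $|\varrho(u)|\lesssim_N(1+\omega|u|)^{-N}$ for every $N$, and $|\hat\varrho(\xi)|\le\xi^{-2}1\{|\xi|\ge\omega\}$. We show that for $V\in\{S_n,Z\}$, with probability tending to one,
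$$|g_t(V)-\tilde g_t(V)|\le2\delta^5H_{t-4\delta}(V)+n^{-5}\quad\text{for all }t\in[0,\ell].\tag{14}$$

Regard $Z$ as a normalized sum of $n$ Gaussian vectors. Split $V=x+y$, where $y$ consists of the last $\lceil\delta^3n\rceil$ summands. By Bernstein's inequality, $\|y\|_\infty\le\delta$ with overwhelming probability.

Fix an interval $I$ of length $\delta$ and condition on $x$. Put $J=\{j:\operatorname{dist}(x_j,I)\le2\delta\}$ and $H_J^2=\sum_{j,j'\in J}\Sigma_{jj'}^2$. If $\|y\|_\infty\le\delta$ and $t\in I$, the terms $\varrho(V_j-t)$ with $j\notin J$ sum to $O(n^{-6})$, and $H_J\le H_{t-4\delta}(V)$. For the remaining terms,
$$\sup_t\Big|\sum_{j\in J}\varrho(V_j-t)\Big|\le\int_{|\xi|\ge\omega}\Big|\sum_{j\in J}e^{i\xi V_j}\Big|\frac{d\xi}{\xi^2}.\tag{15}$$

At most $4H_J^2/c^2$ pairs in $J^2$ have $\Sigma_{jj'}\ge c/2$. Every other pair has $\operatorname{Var}(X_{1j}-X_{1j'})\ge c$. For such a pair, the moment bound and a Taylor expansion give a constant $c_1>0$ with
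$$|Ee^{i\xi(y_j-y_{j'})}|\le e^{-c\delta^3\xi^2/4}\quad\text{for }|\xi|\le c_1\sqrt n .$$
Thus the sum inside the integral in (15) has conditional second moment $O(H_J^2)$ for $\omega\le|\xi|\le c_1\sqrt n$. For larger $|\xi|$, bound the sum by $|J|\le\sqrt dH_J/c$. The conditional mean of (15) is therefore
$$O\big(H_J(\omega^{-1}+\sqrt{d/n})\big)=O(\delta^8H_J).$$
Markov's inequality and a union bound over $O(\ell/\delta)$ intervals and both signs prove (14).

**Step 2: two Gaussian estimates.** For $l=0,\dots,L=\lceil\ell\omega\rceil$, put $f_l=\tilde g_{l/\omega}$ and $s^{(l)}=s_{l/\omega-\delta}$. Fix $l$ and drop it from the notation. Then $f(x)=\sum_j\varphi(x_j)$ with $\varphi$ even. If $w$ is the weight function of $s$, then $|\varphi^{(i)}|\le Aw$ for $1\le i\le4$. This uses the rapid decay of $\chi$ and the term $n^{-5}$ in $w$.

Let $(b_j)$ be either the vectors $(a_j)$ or fixed scalars, not all zero. Define
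$$Y(x)=\sum_j\varphi'(x_j)b_j,\qquad\tilde s(x)=\Big\|\sum_jw_jb_jb_j'\Big\|_F .$$
If $|c_j|\le w_j$ and $z\in\mathbb R^d$, the Cauchy–Schwarz inequality and (3) give
$$\sum_{j,j'}c_jc_{j'}\Sigma_{jj'}\langle b_j,b_{j'}\rangle\le s\tilde s,\qquad\Big|\sum_jc_jz_jb_j\Big|^2\le\tilde s\sum_jw_jz_j^2,\qquad\sum_jw_j|b_j|\lesssim\sqrt{d\,s\tilde s}.\tag{16}$$

The set $\{G:s\le\sigma,\ \tilde s\le\tilde\sigma\}$ is convex and centrally symmetric. Conditionally on it, the odd function $Y$ has mean zero. By (16), its Jacobian with respect to $G$ has squared Frobenius norm at most $A\sigma\tilde\sigma$ there. By (F4), the conditional mean of $|Y|^2$ is at most $A\sigma\tilde\sigma$. Moreover, $|Y|^2\le A\ell^2\sigma\tilde\sigma$ with overwhelming conditional probability. On $\{\|Z\|_\infty\le\ell\}$, the pair $(s,\tilde s)$ ranges over $O(\ell^2)$ dyadic cells. Hence
$$|Y(Z)|^2\le A\,s(Z)\tilde s(Z)\quad\text{with overwhelming probability.}\tag{17}$$

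For $b_j=a_j$, the vector $Y$ is the gradient of $f(\Gamma G)$, and $\tilde s=s$. A second use of the Poincaré inequality gives $\operatorname{Var}(f(Z)\mid s\le\sigma)\le A\sigma^2$. Let $\sigma_0$ be the smallest power of two with $P(s\le\sigma_0)\ge\omega^{-2}$, and put $y_l=E[f(Z)\mid s\le\sigma_0]$. For $\sigma\ge\sigma_0$, the Cauchy–Schwarz inequality gives $|y_l-E[f(Z)\mid s\le\sigma]|\le A\sigma$. Apply Chebyshev's inequality for each of the $O(\ell)$ relevant dyadic $\sigma\ge\sigma_0$. For some $A_1$ of the form $A$, we obtain
$$P\big(|f_l(Z)-y_l|>A_1s^{(l)}(Z)\big)\lesssim\ell\omega^{-2}.\tag{18}$$

**Step 3: Taylor remainders.** Let $v$ be distributed as $n^{-1/2}X_1$ or as $n^{-1/2}Z$. In both cases
$$nEv_j^2\le1,\qquad nEv_j^4\lesssim n^{-\zeta},\qquad nE|v_j|^3\lesssim n^{-\zeta/2}.$$
In bounding remainders we restrict to $\|v\|_\infty\le1/\lambda$. This always holds for the first choice of $v$. For the second it fails with probability at most $e^{-\sqrt n}$. That event is negligible: since $w\ge n^{-5}$, the Taylor terms and remainders below are bounded by a polynomial in $n$ and $\|v\|_\infty$, uniformly in $x$.

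Along the segment $x+rv$, $r\in[0,1]$, each weight then changes by a factor of at most $e$. Put $\beta_i=\sum_jw(x_j)|v_j|^i/s(x)$. By (3) and Jensen's inequality,
$$nE\beta_2^2\lesssim\vartheta^2,\qquad nE\beta_4\lesssim\vartheta^2,\qquad nE\beta_3\lesssim\vartheta.\tag{19}$$

For a random curve $u:[0,1]\to\mathbb R^N$ with $u(0)=0$, put
$$e_1=|u'(0)|,\qquad e_2=e_1^2+\sup|u''|,\qquad e_3=\sup|u'''|.$$
Call $u$ *tame* if $nEe_1^2\le A$, $nEe_2^2\le A\vartheta^2$ and $nEe_3\le A\vartheta$. Stacking at most $A$ tame curves gives a tame curve.

Suppose that $h$ and its derivatives up to order three are bounded by $A$ on $\{|u|\le2\}$. Let $\mathcal R$ be the remainder at $r=1$ of the second order Taylor expansion of $h(u(r))$ about $r=0$. If $e_2\le1$, then $|u|\le2$ along the curve and we bound the third derivative. If $e_2>1$, we bound each term of $\mathcal R$ separately. This gives
$$|\mathcal R|\le A(e_1e_2+e_2^2+e_3)+|h(u(1))|1\{e_2>1\}.$$
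Therefore
$$nE|\mathcal R|\le A\vartheta\quad\text{if }u\text{ is tame and }|h(u(1))|\le A(1+\beta_2^2).\tag{20}$$

We use three kinds of curves.

(i) The curve $u(r)=\log\tilde s(x+rv)-\log\tilde s(x)$ is tame for every $x$. Indeed, differentiating $\tilde s^2=\sum_{j,j'}w_jw_{j'}\langle b_j,b_{j'}\rangle^2$ gives $|u^{(i)}|\le A\sum_jp_j|v_j|^i$ for $1\le i\le3$. Here $p_j=w_j\sum_{j'}w_{j'}\langle b_j,b_{j'}\rangle^2/\tilde s^2$, evaluated at $x$, and these numbers sum to one. Also $|u|\le1$. The case $b_j=a_j$ covers $\log s$.

(ii) The curve $u(r)=(Y(x+rv)-Y(x))/\sqrt{s(x)\tilde s(x)}$ is tame for every $x$. The first inequality in (16) gives $nEe_1^2\le A$. The second gives $\sup|u'|^2\le A\beta_2$ and $\sup|u''|^2\le A\beta_4$, so (19) controls $e_2$. The third gives $nEe_3\le A\vartheta$. Note also that $|u(1)|^2\le A\beta_2$.

(iii) The curve $u(r)=(f(x+rv)-f(x))/s(x)$ satisfies $\sup|u''|\le A\beta_2$ and $e_3\le A\beta_3$. Its initial speed is
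$$\gamma(x,v)=\Big|\sum_j\varphi'(x_j)v_j\Big|\Big/s(x).$$
For random $x$ independent of $v$, it is thus tame provided that
$$nE\gamma^2\le A,\qquad nE\gamma^4\le A\vartheta^2.\tag{21}$$

**Step 4: verification of (21) for hybrid sums.** Let $V_i$ be the normalized sum of $X_1,\dots,X_i$ and $n-i$ independent copies of $Z$. Thus $V_0\sim Z$ and $V_n=S_n$. Let $W_i$ be $V_i$ without its $i$th summand. For $p\in\{1,2\}$, consider the bounded function
$$\Psi(x)=\big(|Y(x)|^2+s(x)\tilde s(x)\big)^p\big/s(x)^{2p}.$$
Let $u_1$ be the curve (ii), and let $u_2,u_3$ be the curves (i) for $s$ and $\tilde s$. With $y=Y(x)/\sqrt{s(x)\tilde s(x)}$,
$$\frac{\Psi(x+rv)}{\Psi(x)}=\Big(\frac{|y+u_1|^2+e^{u_2+u_3}}{|y|^2+1}\Big)^pe^{-2pu_2}.$$
As a function of $(u_1,u_2,u_3)$, the right side meets the requirements of (20), uniformly in $y$. The two laws of $v$ have the same mean and covariance, so
$$|E\Psi(V_i)-E\Psi(V_{i-1})|\le\frac{A\vartheta}nE\Psi(W_i).$$
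In the expansion of $\Psi(x+v)/\Psi(x)$, the linear term has mean zero and the quadratic term is $O(e_2)$. Hence also $E\Psi(W_i)\le2E\Psi(V_{i-1})$. Induction from $i=1$ gives
$$E\Psi(W_i)\le4E\Psi(Z)\quad\text{for all }i.\tag{22}$$

Take $b_j=a_j$ and $p=1$. Then $nE_v\gamma(x,v)^2\le\Psi(x)$, and (17) gives $E\Psi(Z)\le A$.

Next fix a value of $v$, and take $b_j=v_j$ and $p=2$. Then $\Psi=(\gamma^2+\beta_2)^2$, and (17) gives $E\Psi(Z)\le AE\beta_2(Z,v)^2+n^{-10}$. In both cases the exceptional event in (17) is harmless, because $\Psi\le Ad^2$. Integrating over $v$ and using (19) and (22) proves (21) for $x=W_i$.

**Step 5: the coupling.** Define
$$F(x)=\Big(\frac{f_l(x)-y_l}{s^{(l)}(x)},\ \log s^{(l)}(x)\Big)_{l=0}^L .$$
Let $B_0$ be the set on which the first component of every pair is at most $A_1\ge1$ in absolute value. By (18), $P(F(Z)\in B_0)\to1$. Put $\rho=\delta^6/A_1$.

Let $B$ be closed. Mollification gives a function $h$ with values in $[0,1]$ that equals one on $B\cap B_0$ and vanishes outside the $\rho$-neighborhood of that set. Its derivatives up to order three are bounded by $A$.

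In terms of the curves (iii) and (i), the $l$th pair of $F(x+rv)$ is
$$\big((F_{l1}(x)+u_{l1})e^{-u_{l2}},\ F_{l2}(x)+u_{l2}\big).$$
Either the resulting function of $u$ vanishes on $\{|u|\le2\}$, or $|F_{l1}(x)|\le A$ for all $l$. In both cases its derivatives are bounded by $A$ there. Step 4, (20) and the Lindeberg replacement therefore give $|Eh(F(S_n))-Eh(F(Z))|\le A\vartheta$, uniformly in $B$.

By (F7), there is a coupling in which $|F(S_n)-F(Z)|\le\rho$ with probability tending to one. On this event, for all $l$ and both $V\in\{S_n,Z\}$,
$$\tfrac12\le s^{(l)}(S_n)/s^{(l)}(Z)\le2,\qquad|f_l(S_n)-f_l(Z)|\le\delta^5s^{(l)}(V).\tag{23}$$

**Step 6: from $g_t$ to $T_k$.** Work on the event where (14) and (23) hold and both vectors have sup-norm at most $\ell/2$. The function $d_t=\tilde g_t(S_n)-\tilde g_t(Z)$ is even and rapidly decreasing in $t$, and its spectrum lies in $[-2\omega,2\omega]$. By the sampling theorem,
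$$d_t=\sum_{l\in\mathbb Z}d_{l/\omega}\,\tilde\chi(\omega t-l)$$
for a fixed Schwartz function $\tilde\chi$. For $t\in[0,\ell]$, the terms with $|l/\omega-t|>\delta$ or $|l|>L$ sum to $O(n^{-5})$. By (23) and (4), $|d_t|\lesssim\delta^5\lambda\ell H_{t-3\delta}(V)+n^{-4}$.

Let $V'$ be the other of the two vectors. By (3), (23) and (4), $H_{t-4\delta}(V')\lesssim\lambda\ell H_{t-6\delta}(V)+n^{-4}$; this is trivial for $t\le6\delta$. Combining these bounds with (14) gives
$$|g_t(S_n)-g_t(Z)|\le\delta^2\big(1+H_{t-6\delta}(V)\big),\qquad t\in[0,\ell],\ V\in\{S_n,Z\}.\tag{24}$$

Use (2) and (24) at $t=V_{(k)}+7\delta$, where $H_{t-6\delta}(V)\le k$. This gives $T_k(V')\le T_k(V)+9\delta k$. Since $V$ may be either vector, $|T_k(S_n)-T_k(Z)|\le9\delta k$.

Finally, put $t^*=Z_{(k)}$ and $R=\delta^2(1+H_{t^*-7\delta}(Z))$. Consider the convex function $J(t)=kt+g_t(S_n)$, whose minimum over $[0,\ell]$ is $T_k(S_n)$. By (24),
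$$J(t^*)\le T_k(Z)+R,\qquad J\ge T_k(Z)-R\ \text{ on }[(t^*-\delta)_+,\ell].$$
If $t^*>\delta$, convexity then gives $J\ge T_k(Z)-R-2R\ell/\delta$ on $[0,t^*-\delta]$. Hence
$$|T_k(S_n)-T_k(Z)|\le3\ell\delta\big(1+H_{t^*-7\delta}(Z)\big).$$
The two bounds together give (5) with $\kappa/2$ in place of $\kappa$. $\square$

### 4.5 Proof of Theorem 2.1

It suffices to consider an arbitrary sequence of distributions in $\mathsf P(m,c,C)$. By rescaling and Jensen's inequality, we may assume $C=1$ and $m\le4$. Put $\tau=n^{1/2-\varepsilon/10}$ and
$$\tilde X_{ij}=X_{ij}1\{|X_{ij}|\le\tau\}-E[X_{ij}1\{|X_{ij}|\le\tau\}].$$
Let $\tilde S_n$ be the corresponding normalized sum. For large $n$, (1) gives
$$P\big(\max_{i,j}|X_{ij}|>\tau\big)\le dn\tau^{-m}\le n^{-\varepsilon/2},$$
$$\sqrt n\,E[|X_{1j}|1\{|X_{1j}|>\tau\}]\le\sqrt n\,\tau^{1-m}\le\frac{n^{-\varepsilon/2}}d,\qquad\operatorname{Var}(X_{1j}-\tilde X_{1j})\le\tau^{2-m}\le\frac{n^{-4\varepsilon/5}}d .$$
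Let $(Z,\tilde Z)$ be centered Gaussian with the covariance matrix of $(X_1,\tilde X_1)$. The variances of $\tilde Z$ lie in $[c/2,1]$. With probability tending to one,
$$\|S_n-\tilde S_n\|_\infty+\|Z-\tilde Z\|_\infty\le n^{-\varepsilon/4}d^{-1/2}.\tag{25}$$
A perturbation of this size changes $T_k$ by at most $n^{-\varepsilon/4}\sqrt k\lesssim n^{-\varepsilon/4}\pi_{k,0}(\tilde Z)$. It therefore preserves closeness to $\tilde Z$.

Thus $Z$ is close to $\tilde Z$. By Proposition 4.2, so is $S_n$ in a suitable coupling. Applying Proposition 4.1 twice gives
$$\sup_{K\in\mathcal S}P(\{S_n\in K\}\triangle\{Z\in K\})\to0,\tag{26}$$
which proves the theorem. $\square$

### 4.6 Proofs of Theorem 2.2(ii) and Remark 2.1

In Theorem 2.2(ii), $S_n$ has the law of $\bar RZ$, where $\bar R^2=n^{-1}\sum_iR_i^2$ is independent of $Z$. By the central limit theorem, $\sqrt n\log\bar R$ has a nondegenerate centered normal limit. The same theorem, applied to $\sum_j|Z_j|^p$, gives $\log(\|Z\|_p/c_d(\alpha))=O_P(d^{-1/2})=o_P(n^{-1/2})$. The rejection probability therefore tends to $1/2$.

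For Remark 2.1, let $X_1$ be uniform on the columns of a $d\times d$ Hadamard matrix and their negatives. Then $\Sigma=I_d$, $E|S_n|^2=d$ and $\operatorname{Var}|S_n|^2\le2d$. Let $r\to\infty$ so slowly that $rn/d^{3/2}\to0$. The vector $S_n$ lies in a rotated copy of $\sqrt{d/n}\,\mathbb Z^d$, which has at most $O(n/d)^{d/2}$ points of norm at most $\sqrt d+r$. Let $K$ be the convex hull of these points and all their sign changes. Then $P(S_n\in K)\to1$.

We bound $P(Z\in K)$ as in Elekes (1986). If $z\in K$, some vertex $x$ satisfies $\langle z,x\rangle\ge|z|^2$. If also $|z|\ge\sqrt d-r$, the squared sine of the acute angle between $z$ and $x$ is at most $4r/\sqrt d$. A union bound over the vertices gives
$$P(Z\in K)\le P(|Z|<\sqrt d-r)+2^d\,O(n/d)^{d/2}(4r/\sqrt d)^{(d-1)/2}\to0.\qquad\square$$

### 4.7 Proof of Theorem 3.1

Let $S_n^{**}$ be a second bootstrap sum, formed with independent multipliers $\xi_i'$. The vectors $(\xi_iX_i,\xi_i'X_i)\in\mathbb R^{2d}$ are i.i.d. and centered. They have bounded coordinatewise $m$th moments and covariance matrix $\operatorname{diag}(\Sigma,\Sigma)$.

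Truncate them as in Section 4.5. In Step 5 of Section 4.4, let $F$ consist of the statistics formed from the first $d$ coordinates together with those formed from the last $d$. This only doubles the number of curves, and all other steps concern one block at a time. We obtain a single coupling with independent copies $Z,Z'$ in which the argument leading to (26) applies to both blocks.

Centering at $\bar X_n$ changes the first block by $\bar\xi_nS_n$. With probability tending to one, its sup-norm is at most $\ell^2/\sqrt n$, which is within the tolerance in (25). The second block is treated in the same way. Hence, uniformly in $K\in\mathcal S$,
$$E\,P^*(S_n^*\in K)=P(Z\in K)+o(1),$$
$$E\big[P^*(S_n^*\in K)^2\big]=P(S_n^*\in K,\,S_n^{**}\in K)=P(Z\in K)^2+o(1).$$
This proves the first assertion.

Now fix $0<\gamma<\min(\alpha,1-\alpha)$, and apply the first assertion to the balls of radii $c_d(\alpha\pm\gamma)$. It gives $c_d(\alpha+\gamma)\le c^*(\alpha)\le c_d(\alpha-\gamma)$ with probability tending to one. By Theorem 2.1, the rejection probability is within $\gamma+o(1)$ of $\alpha$, uniformly in the distribution and the norm. Letting $\gamma\to0$ completes the proof. $\square$
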